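# Transferring Gaussian procedures for high-dimensional means to heavy-tailed populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that procedures designed for a Gaussian difference of means can be reproduced from non-Gaussian, heterogeneous samples that are larger by a factor $1+\varepsilon$. The dimension is unrestricted. We assume a known upper bound on the covariance, which serves as the covariance of the Gaussian benchmark, and a known parameter set of entropy $o(n)$. An example is the class of $s$-sparse discriminant directions with $s\log(ep/s)=o(n)$. If linear projections have bounded moments of some order $a>2$, every Gaussian test has a counterpart with asymptotically the same power function. The analogous statement holds for every rule with $k$ actions when $\log k=o(n^{1-2/a})$. Without the moment condition, the squared-error risk of every bounded estimator is matched up to an exponentially small term. The Gaussian model is therefore asymptotically least favorable for these problems, including constants. Two counterexamples show that the entropy cannot in general be of order $n$, and that $\log k$ cannot in general be as large as $n\log^2 n$. The procedures are explicit but need not be computationally efficient.

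## 1 Introduction

The optimality theory for comparing high-dimensional means is largely a theory of Gaussian populations. The methods, however, are meant for populations that may be skewed, heavy-tailed and different in shape. The logistic regression test of Das, Das and Dutta (2026) illustrates this division. Its size and consistency are established for heterogeneous sub-Weibull populations, while its optimality concerns a rate in a Gaussian submodel. This leaves open how much of the best Gaussian performance remains attainable once the distributions are unspecified.

We answer this question without analyzing any particular statistic. In the Gaussian model, the probability that a rule takes a given action is a smooth function of the mean. We estimate that probability without bias from the non-Gaussian data, and take the action with the estimated probability. The difficulty is that an unbiased estimate of a probability can be negative. Our main estimate shows that its negative part is negligible in every dimension, even relative to probabilities that are very small.

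### 1.1 Existing literature

Non-Gaussian theory for mean testing has mostly been developed one statistic at a time. Chen and Qin (2010) and Wang and Xu (2022) treat quadratic statistics, and Cai, Liu and Xia (2014) treat maxima. Kim and Ramdas (2024) obtain validity in every dimension by sample splitting, at a constant-factor cost in efficiency. High-dimensional central limit theorems, such as those of Chernozhukov, Chetverikov and Kato (2017), apply to restricted classes of rejection regions. Gaussian detection theory covers far more general alternatives; see Ingster and Suslina (2003) and Abdalla, Paouris and Vershynin (2026).

Under heavy tails, Gaussian rates are available for estimating a mean vector (Lugosi and Mendelson, 2019). Recent related work concerns scalar testing and confidence intervals (Hammouda, Minsker and Ndaoud, 2026) and nonparametric regression (Li and Neykov, 2026). Gaussian constants are known for a scalar mean (Catoni, 2012) and for Euclidean loss in very high dimension (Lee and Valiant, 2022). In low dimension, Gupta, Hopkins and Price (2024) improve on the loss factor $\sqrt{2p/(p+1)}$ incurred by combining scalar intervals. We know of no earlier result that transfers arbitrary rules in unrestricted dimension. Comparing models through all problems with $k$ actions is the viewpoint of $k$-deficiency (Torgersen, 1991).

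Several of our tools are borrowed. Estimating a functional through unbiased estimates of polynomials is standard (Cai and Low, 2011; Koltchinskii and Li, 2023). Our statistic is an operator form of the Poisson estimator of an exponential (Beskos et al., 2006), and its variance bound reflects the Poisson Fock-space isometry (Last and Penrose, 2011). The pilot estimator is a median of means. The comparison argument is a continuous-time Lindeberg replacement, related to the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). The new step is to apply the replacement to a Hilbert norm of the whole array of derivatives. This avoids that principle's exponential dependence on the degree.

### 1.2 Our contributions

Theorem 2.1 compares the probability of each action with its Gaussian counterpart, in relative terms. It covers composite hypotheses, very small significance levels and variable selection. No convexity, smoothness or separability of the Gaussian rule is required. Theorem 2.2 treats squared-error estimation of arbitrary bounded functionals using only second moments.

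Together these results identify the nonparametric minimax risk with the Gaussian one, up to a factor $1+\varepsilon$ in sample size. Theorem 2.5 shows that the entropy condition has the right order. It also shows that the admissible exponent of $\log k$ is sharp in the limit $a\to\infty$.

Three restrictions apply. First, the benchmark has covariance equal to a known upper bound, and we do not adapt to a smaller unknown covariance. Second, our moment condition concerns all projections, so it neither implies nor follows from the coordinatewise sub-Weibull condition of Das, Das and Dutta (2026). Third, we make no claim about computing time.

### 1.3 Organization of the paper

Section 2 treats two samples, giving the reduction, the construction, its guarantees and its limits. Section 3 treats several samples. Appendix A contains the preliminary lemmas, and Appendix B proves the main results.

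## 2 Two-sample inference

### 2.1 Transformation to a sequence of scores

Two independent iid samples in $\mathbb R^p$ have means $\mu_1,\mu_2$, covariances $\Sigma_1,\Sigma_2$ and sizes $b_1N,b_2N$, for positive integers $b_1,b_2$. Any fixed allocation ratio has this form after an arbitrarily small fraction of the data is discarded.

Divide the data into $N$ batches, each with $b_l$ observations from population $l$. Let $\bar X_i,\bar Y_i$ be the two sample means in batch $i$. For a known positive definite matrix $\Omega$, put
$$Z_i=\Omega^{-1/2}(\bar Y_i-\bar X_i),\qquad \theta=\Omega^{-1/2}(\mu_2-\mu_1).$$
Up to a fixed linear map, $Z_i$ is the batch's score at zero in the logistic regression of population labels on observations, with the prior log-odds as offset. The $Z_i$ are iid with mean $\theta$, whatever the shapes of the populations.

The benchmark $\mathcal G_n$ consists of one observation $\xi\sim N(\theta,I_p/n)$. We write $\mathsf E_\theta$ for expectation in $\mathcal G_n$, and $\mathbb E$ for expectation under the actual populations and any auxiliary randomization. A *rule with $k$ actions* is a measurable map $\phi=(\phi_1,\dots,\phi_k)$ into the probability simplex. A test is the case $k=2$. Euclidean, Hilbert and Hilbert–Schmidt norms are denoted by $|\cdot|$.

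For $\Theta\subset\mathbb R^p$ and $\rho\ge0$, define the entropy $H(\Theta,\rho)$ as the smallest value of $\log\#\mathcal V$ over finite nonempty sets $\mathcal V$ of unit vectors satisfying
$$|\theta-\theta'|\le 2\max_{v\in\mathcal V}|v\cdot(\theta-\theta')|+\rho\qquad\text{for all }\theta,\theta'\in\Theta .$$
If $e^u$ balls of radius $r$ cover $\Theta$, the directions between their centers give $H(\Theta,4r)\le2u$. If $\Theta$ lies in a union of $e^u$ subspaces of dimension $s$, then $1/2$-nets give $H(\Theta,0)\le 2u+2s\log5$. In particular, the sparse discriminant class
$$\Theta_s=\{\Omega^{1/2}\beta:\|\beta\|_0\le s\}$$
has $H(\Theta_s,0)\le Cs\log(ep/s)$ for every $\Omega$. Its mean differences $\Omega\beta$ may be dense.

Fix $\varepsilon\in(0,1]$, $n\ge2$ and $N\ge(1+\varepsilon)n$, and let $c_0=10^{-7}$. We use the following conditions.

**(A.1)** $\Sigma_1/b_1+\Sigma_2/b_2\preceq\Omega$. Equivalently, $\operatorname{Cov}(Z_1)\preceq I_p$.

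**(A.2)** $\theta$ lies in a known set $\Theta$ with $H(\Theta,\sqrt\varepsilon/7)\le c_0\varepsilon^2n$.

**(A.3)** For some $a>2$ and $\kappa<\infty$, $\mathbb E|v\cdot(Z_1-\theta)|^a\le\kappa^a$ for all unit vectors $v$.

The populations need not have densities or independent components.

### 2.2 Construction of the procedure

Put $\eta=\varepsilon/10$ and $\nu=(1+\eta)^3n$.

1. From $\lfloor\eta n\rfloor$ batches, compute the pilot estimator $\hat\theta$ of Lemma A.1, with $w=\sqrt\eta/12$ and $\rho=\sqrt\varepsilon/7$.
2. Draw $M\sim\operatorname{Poisson}(\nu)$. Let $U_1,\dots,U_M$ be the next $M$ vectors $Z_i$, each minus $\hat\theta$. If too few batches remain, return an arbitrary admissible output.
3. For a bounded measurable function $\phi$, let $g_\phi(x)=\mathsf E_x\phi$ and define
$$T(\phi)=\Big[\prod_{i=1}^M\Big(1+\frac{U_i\cdot\nabla}{\nu}\Big)g_\phi\Big](\hat\theta).\tag{1}$$

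Given $\hat\theta$, the operator in (1) has formal expectation $\exp\{(\theta-\hat\theta)\cdot\nabla\}$. This is the translation from $\hat\theta$ to $\theta$, which explains why $T(\phi)$ estimates $\mathsf E_\theta\phi$.

The map $T$ is linear and $T(1)=1$. For a rule with $k$ actions we therefore have $\sum_jT(\phi_j)=1$, and we take action $j$ with probability
$$\psi_j=\frac{T(\phi_j)_+}{\sum_{i}T(\phi_i)_+}.\tag{2}$$
The construction does not use $a$ or $\kappa$.

### 2.3 Size, power and risk

**Theorem 2.1.** *Assume (A.1)–(A.3). Let $\phi$ be any rule with $k\ge2$ actions in $\mathcal G_n$, and define $\psi$ by (2). For $1\le t\le c_0\varepsilon^2n$, put $x=t/n^{1-2/a}$. Then, for every action $j$,*
$$\mathbb E\psi_j\le \exp\{C(x^{1/2}+x^{a/2})\}\,\big(\mathsf E_\theta\phi_j+Ce^{-t}\big).\tag{3}$$
*Moreover,*
$$\sum_{j=1}^k|\mathbb E\psi_j-\mathsf E_\theta\phi_j|\le C\Big(\frac{\log(kn)}{n^{1-2/a}}\Big)^{1/2}.\tag{4}$$
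*The constant $C$ depends only on $\varepsilon,a,\kappa$.*

For tests, (4) reproduces the entire Gaussian power function on $\Theta$, uniformly over the populations. The null and the alternative may be arbitrary subsets of $\Theta$. By (3), a Gaussian test of level $\alpha_n$ becomes a test of level $(1+o(1))\alpha_n$ whenever $\log(1/\alpha_n)=o(n^{1-2/a})$.

Throughout the larger range $t\to\infty$, $t=o(n)$, the factor in (3) is $e^{o(t)}$. Gaussian error exponents are therefore retained in that range. For rules that select at most $s$ variables, the right side of (4) vanishes when $s\log(ep/s)=o(n^{1-2/a})$.

The next result needs only second moments.

**Theorem 2.2.** *Assume (A.1) and (A.2).*

*(a) Let $\phi$ be any estimator in $\mathcal G_n$ with values in the centered ball of radius $R$ of a separable Hilbert space. Let $\psi$ be the projection of $T(\phi)$ onto that ball. For every $h$ in the ball,*
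$$\mathbb E|\psi-h|^2\le\mathsf E_\theta|\phi-h|^2+36R^2e^{-c_0\varepsilon^2n}.$$

*(b) For any rule $\phi$ with $k$ actions, the rule $\psi_j=T(\phi_j)^2/\sum_iT(\phi_i)^2$ satisfies*
$$\mathbb E\psi_j\le k\,\mathsf E_\theta\phi_j+9e^{-c_0\varepsilon^2n}.$$

In part (a), $h=h(\theta)$ may be any target, smooth or not. The inequality holds at each $\theta\in\Theta$, so it transfers oracle inequalities as well as worst-case bounds.

### 2.4 Minimax optimality and its limits

Consider parameter sets $\Theta_n$ with $H(\Theta_n,\rho)=o(n)$ for every fixed $\rho>0$. For a loss depending on $\theta$ and the action, let $R_m^G$ be the minimax risk over $\Theta_n$ in $\mathcal G_m$. Let $R_N$ be the minimax risk from the two samples, over all populations satisfying the stated conditions with $\theta\in\Theta_n$.

**Corollary 2.3.** *Fix $\varepsilon\in(0,1]$ and let $N=\lceil(1+\varepsilon)n\rceil$. Then*
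$$R_N^G\le R_N\le R_n^G+\zeta_n$$
*in each of the following cases.*

*(a) The populations satisfy (A.1) and (A.3), with $\kappa$ at least the $L^a$ norm of $N(0,1)$. The loss lies in $[0,1]$, and there are $k$ actions with $\log k=o(n^{1-2/a})$. Here $\zeta_n\to0$.*

*(b) The populations satisfy (A.1). The loss is squared error for a Hilbert-valued target of norm at most $e^{o(n)}$. Here $\zeta_n=e^{-(c_0\varepsilon^2-o(1))n}$.*

For example, suppose that $\theta$ is $s$-sparse with $|\theta|\le N$, where $s/p\to0$ and $s\log(p/s)=o(N)$. The Gaussian risk $(2+o(1))s\log(p/s)/N$ of Donoho and Johnstone (1994) is then attainable under (A.1) alone.

There are also consequences for an unrestricted mean in moderate dimension.

**Corollary 2.4.** *Assume (A.1), with $\theta\in\mathbb R^p$ arbitrary.*

*(a) Suppose that (A.3) holds and $p\log n=o(n^{1-2/a})$. For fixed $\varepsilon>0$, one can generate from $\lceil(1+\varepsilon)n\rceil$ batches a vector whose law is uniformly within $o(1)$ of $N(\theta,I_p/n)$ in total variation.*

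*(b) Let $u>0$ satisfy $p+u\to\infty$ and $p+u=o(N)$. Suppose that either $p=o(u)$ or (A.3) holds. Then there is an estimator, depending on $u$, whose Euclidean error is at most*
$$(1+o(1))\frac{\sqrt p+\sqrt{2u}}{\sqrt N}$$
*with probability at least $1-e^{-u}$.*

When $p=o(u)$, part (b) attains the Gaussian constant under the covariance bound alone. In that regime it removes the whole loss factor studied by Gupta, Hopkins and Price (2024).

Neither the restriction on entropy nor the restriction on the number of actions can be dropped.

**Theorem 2.5.** *Fix $a>2$. In both statements below, the data are $Z_1,\dots,Z_N$, and their possible laws satisfy (A.1) and (A.3) with $\kappa$ independent of $n$.*

*(a) For every $\gamma>0$ there are $\varepsilon>0$ and testing problems with $H(\Theta_n,0)\le\gamma n$ with the following property. The minimax sum of errors tends to zero in $\mathcal G_n$, but tends to one for $N=\lceil(1+\varepsilon)n\rceil$.*

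*(b) There are problems with loss in $\{0,1\}$ and $\log k\le n\log^2n$, whose parameter sets consist of one-sparse vectors of norm $n^{-1/2}$, with the following property. The minimax risk is at most $0.16+o(1)$ in $\mathcal G_n$, but is at least $1/2-o(1)$ for $N=\lceil C_0n\rceil$. Here $C_0\ge1$ is any prescribed constant.*

Thus, when moments of all orders are bounded, transfer holds for $\log k\le n^{1-\delta}$ for every $\delta>0$, and can fail for $\log k\le n\log^2n$. For fixed $a$, we do not know whether the exponent $1-2/a$ is optimal.

## 3 An extension to the multi-sample case

Consider $K\ge2$ independent samples of sizes $b_lN$, with means $\mu_l$ and covariances $\Sigma_l$. Let $X^{(l)}$ denote an observation from population $l$. The conditions are as follows.

**(C.1)** $\Sigma_l\preceq\Omega_l$ for known positive definite matrices $\Omega_l$.

**(C.2)** For some $a>2$, $\|v\cdot(X^{(l)}-\mu_l)\|_{L^a}\le\kappa(v^\top\Omega_lv)^{1/2}$ for all $v$ and $l$.

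Let $A$ be the matrix that maps $\mu=(\mu_1,\dots,\mu_K)$ to $(\mu_l-\mu_K)_{l<K}$. Put
$$D=\operatorname{diag}(\Omega_1/b_1,\dots,\Omega_K/b_K),\qquad \Omega=ADA^\top,\qquad\theta=\Omega^{-1/2}A\mu .$$
Define $Z_i$ by applying $\Omega^{-1/2}A$ to the stacked sample means of batch $i$.

**Theorem 3.1.** *Theorems 2.1 and 2.2 and Corollary 2.3 hold for $K$ samples, with (C.1) and (C.2) in place of (A.1) and (A.3). The constants do not depend on $K$ or on $b_1,\dots,b_K$.*

## Appendix A: Preliminary lemmas

**Lemma A.1 (Pilot estimator).** *Assume (A.1) and $\theta\in\Theta$. For $0<w\le1$, there is an estimator based on $m$ batches such that*
$$\mathbb P(|\hat\theta-\theta|>6w+\rho)\le\exp\{H(\Theta,\rho)+1-mw^2/36\}.$$

*Proof.* Form $B=\lfloor m/\lceil8/w^2\rceil\rfloor\ge mw^2/9-1$ groups of size $\lceil 8/w^2\rceil$. The claim is trivial if $B=0$. Let $\mathcal V$ attain $H(\Theta,\rho)$. For $v\in\mathcal V$, let $m_v$ be a median of the group averages of $v\cdot Z_i$.

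By Chebyshev's inequality, each average differs from $v\cdot\theta$ by more than $w$ with probability at most $1/8$. Hoeffding's inequality and a union bound give $\max_v|m_v-v\cdot\theta|\le w$, except with probability $\#\mathcal V\,e^{-B/4}$.

Take $\hat\theta$ to be the first point of a fixed dense sequence in $\Theta$ with $\max_v|m_v-v\cdot\hat\theta|\le2w$, or an arbitrary point if none exists. On the preceding event such a point exists, and $\max_v|v\cdot(\hat\theta-\theta)|\le3w$. The definition of $\mathcal V$ completes the proof. ∎

We next recall the Hermite expansion. Let $G\sim N(0,\sigma^2I_p)$, and let $\Delta$ be the Laplacian. For a symmetric tensor $S$ of order $r$, put
$$h_S(z)=e^{-\sigma^2\Delta/2}\langle S,z^{\otimes r}\rangle/r!.$$
These polynomials are orthogonal for different $r$, as are their derivatives of any fixed order. They satisfy
$$\mathbb Eh_S(G)^2=\frac{\sigma^{2r}|S|^2}{r!},\qquad \mathbb E|\nabla^ih_S(G)|^2=i!\binom ri\sigma^{-2i}\,\mathbb Eh_S(G)^2.\tag{5}$$
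If $f$ is bounded and $g=f*N(0,\sigma^2I_p)$, then
$$f(z+G)=\sum_{r\ge0}h_{\nabla^rg(z)}(G)\ \text{ in }L^2,\qquad \mathbb Ef(z+G)^2=\sum_{r\ge0}\frac{\sigma^{2r}|\nabla^rg(z)|^2}{r!}.\tag{6}$$
If $f$ is smooth with bounded derivatives, the expansion can be differentiated termwise in $G$.

**Lemma A.2 (Relative derivative bound).** *Let $0\le f\le1$ and $g=f*N(0,\tau^2I_p)$. For integers $1\le r\le d$,*
$$|\nabla^rg(z)|^2\le(e^2d/\tau^2)^r\max\{g(z),e^{-d}\}^2 .$$

*Proof.* This is the usual level-$r$ inequality. Let $w_r=\tau^{2r}|\nabla^rg(z)|^2/r!$ and $\tilde g=\max\{g(z),e^{-d}\}$. Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) states that, for $0<\varrho\le1$,
$$\sum_r\varrho^rw_r\le\|f\|^2_{L^{1+\varrho}(N(z,\tau^2I_p))}.$$
The right side is at most $\tilde g^{2/(1+\varrho)}\le\tilde g^2e^{2\varrho d}$. Take $\varrho=r/d$ and use $r!\le r^r$. ∎

Let $\mathcal P_d$ be the finite-dimensional space of real polynomials on $\mathbb R^p$ of degree at most $d$. Let $U,U_1,U_2,\dots$ be iid with mean $\theta$ and finite second moments, independent of $M\sim\operatorname{Poisson}(\nu)$. Define two random operators on $\mathcal P_d$:
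$$\mathcal M=e^{-\theta\cdot\nabla}\prod_{i\le M}(1+U_i\cdot\nabla/\nu),\qquad \mathcal W=\exp(G\cdot\nabla-\sigma^2\Delta/2).$$

**Lemma A.3 (Comparison).** *Let $V$ be a positive semidefinite quadratic form or a Hilbert norm on $\mathcal P_d$. For $q\ne0$, write $y=U\cdot\nabla q/\nu$ and*
$$\mathcal AV(q)=\nu\,\mathbb E\{V(q+y)-V(q)-V'(q)[y]\},\qquad \mathcal BV(q)=\frac{\sigma^2}2\sum_{l=1}^pV''(q)[\partial_lq,\partial_lq].$$
*If $\mathcal AV\le\mathcal BV+\gamma V$ for some $\gamma\ge0$, then $\mathbb EV(\mathcal Mq)\le e^\gamma\,\mathbb EV(\mathcal Wq)$ for every $q$.*

*Proof.* We may assume $q\neq0$. The operators $\partial_l$ commute and are nilpotent on $\mathcal P_d$. Hence all products and exponentials below are invertible, and the processes stay in the region where $V$ is smooth.

Let $G_s$ be Brownian motion with covariance $s\sigma^2I_p$. Put $\mathcal W_s=\exp(G_s\cdot\nabla-s\sigma^2\Delta/2)$ and $u_s(q)=\mathbb EV(\mathcal W_sq)$. The entries of $\mathcal W_s$ are polynomials in $(s,G_s)$, which justifies differentiating under the expectation. Since $d(\mathcal W_sq)=\sum_l\partial_l\mathcal W_sq\,dG_{s,l}$, Itô's formula gives
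$$\partial_su_s(q)=\mathbb E(\mathcal BV)(\mathcal W_sq).$$
Since $\mathcal W_s$ is linear and commutes with every $\partial_l$, we also have
$$\mathcal Au_s(q)=\mathbb E(\mathcal AV)(\mathcal W_sq).$$
Thus $\mathcal Au_s\le\partial_su_s+\gamma u_s$.

Let $M_s$ be a Poisson process of rate $\nu$, and put
$$Q_s=e^{-s\theta\cdot\nabla}\prod_{i\le M_s}(1+U_i\cdot\nabla/\nu)\,q.$$
This process has drift $-\theta\cdot\nabla Q_s$ and jumps $U\cdot\nabla Q_{s-}/\nu$, so its generator is $\mathcal A$. Therefore $e^{-\gamma s}u_{1-s}(Q_s)$ is a nonnegative local supermartingale on $[0,1]$, and hence a supermartingale. Compare its expectations at times $0$ and $1$. ∎

**Lemma A.4 (Main estimate).** *Let $0<\eta\le1/10$ and $\nu=(1+\eta)^3n$. Suppose that $\mathbb EU=\theta$ and $\mathbb EUU^\top\preceq(1+\eta)I_p$. Define $T$ by (1) with $\hat\theta=0$, using the infinite sequence $(U_i)$.*

*(i) For every bounded real $\phi$, $\mathbb ET(\phi)^2\le\mathsf E_\theta\phi^2$.*

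*(ii) Suppose also that $\|v\cdot U\|_{L^a}\le\kappa|v|$ for all $v$, where $a>2$. For $0\le\phi\le1$, $t\ge1$ and $x=t/n^{1-2/a}$,*
$$\mathbb E|T(\phi)|\le\exp\{C(x^{1/2}+x^{a/2})\}\,(\mathsf E_\theta\phi+3e^{-t}),$$
*where $C$ depends only on $\eta,a,\kappa$.*

*Proof.* Set
$$\sigma^2=\frac{(1+\eta)^2}{\nu}=\frac1{(1+\eta)n}.$$
Write $g=g_\phi$ and $w_r=|\nabla^rg(\theta)|^2/(n^rr!)$. By (6), $\sum_rw_r=\mathsf E_\theta\phi^2$. Let $q_d$ be the Taylor polynomial of $g$ of degree $d$ at $\theta$. The function $g$ is entire, so $q_d\to g$ locally uniformly with all derivatives. As $M$ is finite,
$$T_d:=(\mathcal Mq_d)(\theta)=\Big[\prod_{i\le M}(1+U_i\cdot\nabla/\nu)q_d\Big](0)\longrightarrow T(\phi)\quad\text{almost surely}.$$

(i) For $V(q)=q(\theta)^2$,
$$\mathcal AV(q)=\nu^{-1}\mathbb E\{U\cdot\nabla q(\theta)\}^2\le\sigma^2|\nabla q(\theta)|^2=\mathcal BV(q).$$
Lemma A.3 and (5) therefore give, for every polynomial $q$,
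$$\mathbb E\{(\mathcal Mq)(\theta)\}^2\le\sum_r\sigma^{2r}|\nabla^rq(\theta)|^2/r!.$$
Apply this to $q_{d'}$ and to $q_{d'}-q_d$, and let $d'\to\infty$. Fatou's lemma proves (i), and also gives
$$\mathbb E\{T(\phi)-T_d\}^2\le\sum_{r>d}(1+\eta)^{-r}w_r.\tag{7}$$

(ii) Choose
$$d=\lceil4t/\eta\rceil,\qquad \omega=\tfrac12\min(1,\sqrt x),\qquad L=\frac{e^2d}{\eta\omega},\qquad\lambda^2=\frac L{\sigma^2}.$$
On $\mathcal P_d$ use the Hilbert norm
$$V(q)=\|q\|=\Big(\sum_{i=0}^d\lambda^{-2i}|\nabla^iq(\theta)|^2\Big)^{1/2}.$$
It satisfies
$$|q(\theta)|\le\|q\|,\qquad\sum_l\|\partial_lq\|^2\le\lambda^2\|q\|^2.\tag{8}$$

*Step 1: comparison of the generators.* By homogeneity, take $\|q\|=1$. Decompose $y=y_0q+y_\perp$ with $y_\perp$ orthogonal to $q$. Then $V'(q)[y]=y_0$ and $V''(q)[y,y]=\|y_\perp\|^2$. If $\|y\|\le\eta/2$, then
$$\|q+y\|-1-y_0\le\frac{\|y_\perp\|^2}{2(1+y_0)}\le\frac{1+\eta}2\|y_\perp\|^2 .$$
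Otherwise the left side is at most $2\|y\|\le C\|y\|^a$. In all cases,
$$\|q+y\|-1-y_0\le\frac{1+\eta}2\|y_\perp\|^2+C\|y\|^a.\tag{9}$$

Now take $y=U\cdot\nabla q/\nu$. The second-moment assumption gives
$$\mathbb E\|y_\perp\|^2\le(1+\eta)\nu^{-2}\sum_l\|(\partial_lq)_\perp\|^2.$$
In an orthonormal basis, $\nu^2\|y\|^2=\sum_m(v_m\cdot U)^2$ for fixed vectors $v_m$, and $\sum_m|v_m|^2\le\lambda^2$ by (8). Minkowski's inequality in $L^{a/2}$ gives $\mathbb E\|y\|^a\le(\kappa\lambda/\nu)^a$.

Substituting in (9) and using $\sigma^2=(1+\eta)^2/\nu$, we obtain $\mathcal AV\le\mathcal BV+\gamma V$ with
$$\gamma=C\nu(\lambda/\nu)^a\le C(L/n^{1-2/a})^{a/2}\le C(x^{1/2}+x^{a/2}).$$
The last inequality uses $L/n^{1-2/a}\le C\max(x,\sqrt x)$ and $a>2$. Lemma A.3 and (8) now give
$$\mathbb E|T_d|\le\mathbb E\|\mathcal Mq_d\|\le e^\gamma\,\mathbb E\|\mathcal Wq_d\|.\tag{10}$$

*Step 2: the Gaussian side.* Let $f=\phi*N(0,\eta\sigma^2I_p)$. Since $(1+\eta)\sigma^2=1/n$, we have $g=f*N(0,\sigma^2I_p)$. Extend $\|\cdot\|$ to smooth functions as a seminorm, by the same formula. Lemma A.2, with $\tau^2=\eta\sigma^2$, gives
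$$\|f(\cdot+G)\|\le\max\{f(\theta+G),e^{-d}\}\Big(\sum_{i\ge0}\omega^i\Big)^{1/2}.$$
Because $\omega\le1/2$,
$$\mathbb E\|f(\cdot+G)\|\le(1+\omega)\{g(\theta)+e^{-d}\}.\tag{11}$$

By the definition of $\mathcal W$,
$$(\mathcal Wq_d)(\theta+z)=\sum_{r\le d}h_{\nabla^rg(\theta)}(G+z).$$
This is the truncation at degree $d$ of the expansion (6) of $f$. By (5) and the bound $i!\le d^i$ for $i\le d$,
$$\mathbb E\|f(\cdot+G)-\mathcal Wq_d\|^2=\sum_{r>d}\frac{w_r}{(1+\eta)^r}\sum_{i=0}^d\binom ri\frac{i!}{L^i}\le\sum_{r>d}w_r\Big(\frac{1+d/L}{1+\eta}\Big)^r.$$
Here $d/L\le\eta/14$, so the ratio in parentheses is at most $e^{-\eta/2}$. Also $\sum_rw_r\le1$. The last display is thus at most $e^{-\eta d/2}\le e^{-2t}$, and so is (7).

Combining these two bounds with (10) and (11),
$$\mathbb E|T(\phi)|\le e^{\gamma}\big[(1+\omega)\{g(\theta)+e^{-t}\}+e^{-t}\big]+e^{-t}\le e^{\gamma+\omega}\{g(\theta)+3e^{-t}\}.$$
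Since $\omega\le\sqrt x$, this proves (ii). ∎

## Appendix B: Proofs of the main results

### B.1 Proof of Theorem 2.1

By Lemma A.1 and (A.2), $|\hat\theta-\theta|\le\sqrt\eta$ except with probability
$$\exp\{c_0\varepsilon^2n+2-\eta^2n/5184\}\le8e^{-c_0\varepsilon^2n}.$$
At least $(1+9\eta)n$ batches remain after the pilot, and $\nu\le(1+4\eta)n$. By the Poisson Chernoff bound, the procedure runs out of batches with probability at most $e^{-6\eta^2n}$. The two failure events together have probability at most
$$9e^{-c_0\varepsilon^2n}.\tag{12}$$

For the analysis, extend the sample to an infinite iid sequence. Condition on a pilot with $|\hat\theta-\theta|\le\sqrt\eta$, and move the origin to $\hat\theta$. Then
$$\mathbb EUU^\top=\operatorname{Cov}(Z_1)+(\theta-\hat\theta)(\theta-\hat\theta)^\top\preceq(1+\eta)I_p,\qquad \|v\cdot U\|_{L^a}\le(\kappa+1)|v|.$$
Thus Lemma A.4 applies. The denominator in (2) is at least one, so $\psi_j\le|T(\phi_j)|$ whenever enough batches remain. Lemma A.4(ii) and (12) prove (3).

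For (4), take $t=\log(kn)$. If $x>1$ or $t>c_0\varepsilon^2n$, then $x\ge c_0\varepsilon^2$, and (4) is trivial for large $C$. Otherwise, since both vectors of action probabilities sum to one, (3) gives
$$\sum_j|\mathbb E\psi_j-\mathsf E_\theta\phi_j|=2\sum_j(\mathbb E\psi_j-\mathsf E_\theta\phi_j)_+\le C\sqrt x+Cke^{-t}.$$
Finally, $ke^{-t}=1/n\le\sqrt x$. ∎

### B.2 Proof of Theorem 2.2

Condition on a successful pilot, as above. For (a), apply Lemma A.4(i) to each coordinate of $\phi-h$ in an orthonormal basis, and sum. Since $T$ preserves constants,
$$\mathbb E|T(\phi)-h|^2\le\mathsf E_\theta|\phi-h|^2.$$
Projection onto the ball cannot increase the distance to $h$. On the failure events the loss is at most $4R^2$, and (12) applies.

For (b), the identity $\sum_jT(\phi_j)=1$ implies $\sum_jT(\phi_j)^2\ge1/k$. Hence $\psi_j\le kT(\phi_j)^2$. Now use Lemma A.4(i), the inequality $\phi_j^2\le\phi_j$, and (12). ∎

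### B.3 Proof of Corollary 2.3

The upper bounds follow from (4) and Theorem 2.2(a). In the second case, first project the Gaussian estimator onto a centered ball of radius $e^{o(n)}$ containing all targets.

For the lower bound, take Gaussian populations with $\Sigma_l=b_l\Omega/2$ and $\mu_2=-\mu_1=\Omega^{1/2}\theta/2$. They satisfy the stated conditions. In this submodel the average of the $Z_i$ is sufficient, and its law is $N(\theta,I_p/N)$. ∎

### B.4 Proof of Corollary 2.4

Both parts use $H(\mathbb R^p,0)\le p\log5$, and apply the theorems conditionally on a held-out sample.

(a) The mean $\tilde\theta$ of $\lceil\varepsilon n\rceil$ held-out vectors $Z_i$ satisfies $|\tilde\theta-\theta|\le1$, except with probability $p/(\varepsilon n)$. Partition $\tilde\theta+[-n,n]^p$ into cubes of side $n^{-2}$. Let $\phi$ report the cube containing $\xi$, with one further action for the complement. Then $\log k=O(p\log n)$, so the right side of (4) vanishes.

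Output a uniform point in the cube selected by $\psi$, or $\tilde\theta$ for the extra action. The Gaussian mass outside the box is $o(1)$. The $L^1$ distance between the Gaussian density and its cube averages is at most $Cn^{-2}p\sqrt n=o(1)$, because each partial derivative of the density has $L^1$ norm at most $\sqrt n$. Replacing $\varepsilon$ by $\min(\varepsilon,1)/3$ gives the stated sample size.

(b) Put $r=(\sqrt p+\sqrt{2u})/\sqrt N$, which tends to zero, and fix $\varepsilon<1/4$. Apply Lemma A.1 to $\lfloor\varepsilon N\rfloor$ batches, with $\rho=0$ and $w=20r/\sqrt\varepsilon$. This yields a ball $\Theta$ of radius $120r/\sqrt\varepsilon$ that contains $\theta$, except with probability $o(e^{-u})$. The ball satisfies (A.2) for large $N$.

Take an $\varepsilon r$-net of $\Theta$ as the action set, so that $\log k\le C_\varepsilon p$. Let $n=\lfloor(1-2\varepsilon)N\rfloor$. The Gaussian rule projects $\xi$ onto $\Theta$ and rounds to the net. Its error is at most $|\xi-\theta|+\varepsilon r$.

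If $p=o(u)$, apply Theorem 2.2(b). Under (A.3), apply (3) with $t=\log k+p+2u=o(n)$. In either case, for some $\Lambda\ge1$ with $\log\Lambda=o(p+u)$,
$$\mathbb E\psi_j\le\Lambda\,\mathsf E_\theta\phi_j+o(e^{-u})/k\qquad\text{uniformly in }j.$$
Put $u'=u+\log(2\Lambda)$. By Gaussian concentration, $|\xi-\theta|>(\sqrt p+\sqrt{2u'})/\sqrt n$ has probability at most $e^{-u'}$. Hence, except with probability $e^{-u}/2+o(e^{-u})$, the error of $\psi$ is at most
$$\frac{\sqrt p+\sqrt{2u'}}{\sqrt n}+\varepsilon r=\{(1-2\varepsilon)^{-1/2}+\varepsilon+o(1)\}\,r .$$
Let $\varepsilon\to0$ sufficiently slowly. ∎

### B.5 Proof of Theorem 2.5

(a) For $h>0$ and $0\le u\le h$, let $Q_u$ be the law with mean $u$ on the two points $h/2\pm(1+h^2/4)^{1/2}$. Its variance is $1+u(h-u)$, so $Q_0$ and $Q_h$ both have variance one. These laws form an exponential family, and therefore
$$J(h):=\operatorname{KL}(Q_h\|Q_0)=\int_0^h\frac{h-u}{1+u(h-u)}\,du<\frac{h^2}2 .$$
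By continuity, we can choose $h$ slightly above $\sqrt{2\gamma}$, and then $\varepsilon$ and $\gamma'$, so that
$$(1+\varepsilon)J(h)<\gamma'<\gamma<h^2/2 .$$

Let $p=\lfloor e^{\gamma n}\rfloor$, and test $\theta=0$ against $\theta\in\{he_1,\dots,he_p\}$. The coordinate vectors show that $H(\Theta_n,0)\le\gamma n$. In $\mathcal G_n$, comparing $\max_j\xi_j$ with a constant in $(\sqrt{2\gamma},h)$ makes both errors vanish.

Let $P_0=Q_0^{\otimes p}$, and obtain $P_j$ by replacing its $j$th factor with $Q_h$. The coordinates are independent, bounded and of unit variance, so (A.1) and (A.3) hold. Let $L_j$ be the likelihood ratio of $P_j^{\otimes N}$ to $P_0^{\otimes N}$, and put $L_j'=L_j\mathbf 1\{L_j\le e^{\gamma'n}\}$.

The law of large numbers under $P_j$ gives $\mathbb E_0L_j'\to1$. The $L_j'$ are iid under $P_0$, so their average has variance at most $e^{\gamma'n}/p\to0$. It follows that $p^{-1}\sum_jL_j\to1$ in $L^1$. The minimax sum of errors therefore tends to one.

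(b) Let $p=\lfloor n\log^2n\rfloor$, and fix an even integer $r\ge\max(a,4)$. There is a law $P_0$ on $\{-1,1\}^p$ with $r$-wise independent uniform coordinates and at most $B=(2p)^r$ atoms. To construct it, evaluate a uniform polynomial of degree less than $r$ at $p$ points of a field of size $2^m\in[p,2p)$, and keep one bit of each value.

Define
$$P_j(dz)=(1+z_j/\sqrt n)\,P_0(dz),\qquad j=1,\dots,p.$$
This law has mean $e_j/\sqrt n$ and second-moment matrix $I_p$. Since $P_j\le2P_0$, Khintchine's inequality of order $r$ gives (A.3).

For a sample $\mathbf z$ of size $N$, let $L(\mathbf z)\in\mathbb R^p$ be the vector of likelihood ratios, with entries $L_j=\prod_{i\le N}(1+z_{ij}/\sqrt n)$. Put $\tau^2=4N\log B$. The action set is
$$\mathcal S=\big\{v\in\{-1,1\}^p:\ |v\cdot L(\mathbf z)|\le\tau|L(\mathbf z)|\ \text{ for all }\mathbf z\in(\operatorname{supp}P_0)^N\big\}.$$
The loss of $v$ at $\theta=e_j/\sqrt n$ is $\mathbf 1\{v_j=-1\}$. Clearly $\log\#\mathcal S\le n\log^2n$. By Hoeffding's inequality, a uniform sign vector lies outside $\mathcal S$ with probability at most $2B^Ne^{-\tau^2/2}=2B^{-N}$.

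In $\mathcal G_n$, the law of the sign vector of $\xi$ has density at most two relative to the uniform law. That vector therefore lies in $\mathcal S$ with probability $1-o(1)$. Reporting it whenever possible gives risk at most $\mathbb P\{N(0,1)<-1\}+o(1)\le0.16+o(1)$.

For any rule based on $Z_1,\dots,Z_N$, with output $\hat v\in\mathcal S$,
$$\frac1p\sum_j\mathbb E_j\hat v_j=\frac1p\,\mathbb E_0(\hat v\cdot L)\le\frac\tau p\,(\mathbb E_0|L|^2)^{1/2}=\frac{\tau(1+1/n)^{N/2}}{\sqrt p}=O\big((\log n)^{-1/2}\big).$$
The risk at $e_j/\sqrt n$ is $(1-\mathbb E_j\hat v_j)/2$. Its average over $j$ is thus at least $1/2-o(1)$. ∎

### B.6 Proof of Theorem 3.1

The $Z_i$ are iid with mean $\theta$, and (C.1) gives $\operatorname{Cov}(Z_1)\preceq I$. For a unit vector $v$, write $A^\top\Omega^{-1/2}v=(v_1,\dots,v_K)$. Then $v\cdot(Z_1-\theta)$ is a sum of independent centered terms, with $b_l$ copies of $v_l\cdot(X^{(l)}-\mu_l)/b_l$ for each $l$. By (C.2), the squares of their $L^a$ norms sum to at most
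$$\kappa^2\sum_lv_l^\top\Omega_lv_l/b_l=\kappa^2 .$$
The Marcinkiewicz–Zygmund and Minkowski inequalities give (A.3) with constant $C_a\kappa$. The proofs of the upper bounds use only these properties of the $Z_i$ and (A.2).

For the minimax lower bound, take Gaussian populations with $\Sigma_l=\Omega_l$ and $\mu=DA^\top\Omega^{-1/2}\theta$. The log-likelihood ratio against $\theta=0$ is $N\theta\cdot\bar Z-N|\theta|^2/2$, where $\bar Z$ is the average of the $Z_i$. Hence $\bar Z\sim N(\theta,I/N)$ is sufficient, and this submodel is equivalent to $\mathcal G_N$. ∎
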